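\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VCG}{\mathrm{VCG}}

\title{Allocating Identical Tasks on Networks\\ with Multi-Stage Execution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester has $m$ identical tasks, each worker can complete at most one, and workers are reached through invitations in a social network. For one task and one attempt of uncertain quality, Zhang, Zhang and Zhao gave an individually rational, incentive compatible and weakly budget balanced mechanism. We extend their theorem to any $m$ and to work done in finitely many verifiable stages, with outcomes independent across workers. The requester may thus drop a worker who is doing badly and turn to another. Our mechanism is individually rational and never runs a deficit. Reporting truthfully and inviting all neighbours is optimal whenever the other workers report their outcome distributions correctly, and it is a dominant strategy when there is one stage. The expected social welfare and the requester's expected utility are at least those of the fully adaptive VCG mechanism among all workers whom no single other worker can cut off. If results can be inspected before they are accepted, no worker is ever charged. The proof combines a new multi-unit diffusion auction with a lossless reduction from multi-stage execution to diffusion auctions.
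\end{abstract}

\section{Introduction}
In crowdsourcing and procurement, a requester usually knows only a few of the workers who could help her. The others have to be invited by their acquaintances, who compete with them for the work. The workers are also unsure how well they will perform. Zhang, Zhang and Zhao~\cite{zzz} addressed both difficulties with the PEV-based Diffusion Mechanism (PEV for short). Their main theorem states that PEV is individually rational, incentive compatible and weakly budget balanced.

That theorem concerns one task and one attempt. If the chosen worker fails, nobody else tries, which can lose a factor of order $n$ in social welfare among $n$ workers. A worker who fails may also have to pay the requester. Settings with several tasks of combinatorial quality, or with dependent tasks, are left open in~\cite{zzz}.

We consider $m$ identical tasks, at most one per worker. A worker goes through finitely many verifiable stages, and her costs and chances at each stage may depend on her own earlier outcomes. Outcomes are independent across workers. The requester decides adaptively who works next. Our benchmark is the \emph{core} of the network, which consists of the workers whom no single other worker can cut off from the requester. The core contains the requester's neighbours, and it contains everyone if the network is 2-connected.

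We propose the \emph{Scheduled Diffusion Mechanism} and build it in two steps. First, we design an $m$-unit diffusion auction for unit-demand agents whose welfare and revenue are at least those of VCG on the core (Theorem~\ref{thm:auction}). Second, we show that every truthful auction of this format can be used under multi-stage uncertainty with no loss in expected welfare or revenue (Theorem~\ref{thm:reduction}). The difficulty is that a worker's bid is then only learned by making her work. We overcome it with a random schedule that reproduces the auction's winning probabilities without running the auction.

Together, the two steps give our main result (Theorem~\ref{thm:main}). The mechanism is individually rational, never has a deficit, and matches adaptive VCG on the core in both expected welfare and the requester's expected utility. If results can be inspected before acceptance, all payoffs are non-negative. With one stage, truthfulness is a dominant strategy, so the case $m=1$ gives every property in the main theorem of~\cite{zzz}. With several stages, truthfulness is optimal provided that the others report their distributions correctly. We prove that our guarantees are unattainable if either this proviso or the inspection assumption is dropped.

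\subsection{Related Work}
Diffusion auctions began with the Information Diffusion Mechanism (IDM)~\cite{idm}, on which PEV is based. For several units, Kawasaki et al.~\cite{dnamu} served buyers in order of distance from the seller. Their auction turned out to be manipulable. Guo et al.~\cite{guo} repaired it and showed that an allocation rule is implementable if higher bids and more invitations both help a buyer to win. Our auction uses the distance order and this principle. The layer-based mechanism~\cite{ldm} guarantees the welfare and revenue of VCG among the seller's neighbours. MUDAN~\cite{mudan} guarantees a $1/m$ fraction of the optimal welfare over the buyers it explores, a set that contains the core. Combinatorial and randomized diffusion auctions appear in~\cite{comb,pdm}. We know of no earlier truthful, deficit-free multi-unit auction that guarantees the full optimum of the core. None of these auctions involves execution uncertainty.

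Payments based on verified execution were studied in~\cite{porter,fault}, where truthfulness for interdependent tasks is likewise required against truthful opponents. Redundant procurement and related contract problems are treated, without invitations, in~\cite{farhadi,bollini,feldman}.

Our reduction uses two known tools. The first is the index theory of search~\cite{weitzman,weber,golf}, in the capped-value form of Kleinberg, Waggoner and Weyl~\cite{kww} and Gupta et al.~\cite{gupta}. Lemma~\ref{lem:cap} and the resulting formula for the optimum come from that literature. The second is the decomposition of interim allocation rules into priority rules~\cite{border,mv,cdw,alaei}, of which Lemma~\ref{lem:mix} is a version. We prove both in the form we need. Our contribution in this step is to combine them, so that auctions which do not serve the highest bids, as is unavoidable on networks, can be executed with private costs and distributions.

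Section~\ref{sec:model} sets up the model. Section~\ref{sec:mechanism} gives the auction, the mechanism and two impossibility results, and Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}
The network is a directed or undirected graph on $\{s\}\cup N$, where $s$ is the requester and $N=\{1,\dots,n\}$ is the set of agents. Let $r_i$ be the set of agents whom $i$ can invite. The requester has $m\ge1$ identical tasks, and each agent can complete at most one.

Work on a task is described by a public rooted \emph{execution tree}. It has finitely many internal nodes, called \emph{stages}, and the root is one of them. Each stage has at most countably many children, and each leaf $\ell$ has a quality $q(\ell)\ge0$. Agent $i$ has a private type $\theta_i=(f_i,c_i,r_i)$. When she executes stage $h$, she incurs the cost $c_i(h)\ge0$ and moves to a child drawn from $f_i(\cdot\mid h)$, which the requester observes. Every agent starts at the root and \emph{completes} a task on reaching a leaf. Outcomes are independent across agents, so we may imagine that the whole root-to-leaf path $\omega_i$ of each agent is secretly drawn in advance. Its leaf has quality $q_i$. We assume that the expected quality is finite from every stage. Three cases are worth noting.
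\begin{itemize}
\item The tree is \emph{single-stage} if the root is the only stage. With $m=1$, this is the model of~\cite{zzz}.
\item The tree is \emph{inspectable} if every leaf is the only child of its parent, so that the quality is known before a task is used up. The simplest case is the \emph{retry tree}. At its root the agent produces a result of random quality, and in a second stage she hands it over.
\item Deeper trees describe a sequence of dependent subtasks performed by the same agent.
\end{itemize}

Each agent reports a type $\theta_i'=(f_i',c_i',r_i')$ with $r_i'\subseteq r_i$. The \emph{participants} are the agents reachable from $s$ along $r_s$ and the reported edges. A report is \emph{accurate} if $f_i'=f_i$. Its costs and invitations may still be false.

\begin{definition}[Mechanism]
A \textbf{mechanism} receives the participants' reports. While fewer than $m$ tasks are completed, it may ask any participant who is not at a leaf to execute her current stage. When it stops, it gives each participant $i$ a payoff $p_i$. Its decisions may depend on the reports, the outcomes observed so far and its own randomness.
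\end{definition}

Let $A_i\in\{0,1\}$ indicate that $i$ completes a task, and let $C_i$ be the total true cost of the stages she executes. The utilities are $u_i=p_i-C_i$ and $u_s=\sum_i(A_iq_i-p_i)$, and the social welfare is $\sum_i(A_iq_i-C_i)$. Non-participants have utility zero. Expected utilities are taken over the true distributions and the mechanism's randomness.

\begin{definition}[Incentive Compatibility]
A mechanism is \textbf{incentive compatible} (IC) if reporting $\theta_i$ maximizes $\E[u_i]$ for every agent $i$ whenever the other reports are accurate. It is \textbf{dominant-strategy IC} if this holds for all types and reports of the others.
\end{definition}

\begin{definition}[Individual Rationality]
A mechanism is \textbf{individually rational} (IR) if a truthful agent has $\E[u_i]\ge0$ for all types and reports of the others.
\end{definition}

\begin{definition}[Weak Budget Balance]
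A mechanism is \textbf{weakly budget balanced} (WBB) if $\E[u_s]\ge0$ for all types and reports.
\end{definition}

With one task and one stage, these are the requirements of~\cite{zzz}. We add a property that PEV lacks. It says that an agent risks at most her own effort.

\begin{definition}[Limited Liability]
A mechanism has \textbf{limited liability} if $p_i\ge0$ for all agents, reports and outcomes.
\end{definition}

For $S\subseteq N$, let $\OPT(S)$ be the largest expected welfare of an adaptive procedure that knows the types and uses only agents in $S$. A mechanism is \emph{efficient} if, under truthful reports, it attains $\OPT$ of the set of participants. The VCG mechanism on $S$ attains $\OPT(S)$ and leaves each agent her marginal contribution. The requester's expected utility is then
\[
\VCG(S)=\OPT(S)-\sum_{i\in S}\bigl(\OPT(S)-\OPT(S\setminus\{i\})\bigr).
\]

\begin{definition}[Core and Blocks]
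An agent $a$ is \textbf{critical} for a participant $i$ if every reported path from $s$ to $i$ contains $a$. The \textbf{core} $\Gamma$ is the set of participants with no critical agent other than themselves. The \textbf{block} of $a\in\Gamma$ is the set of participants for whom $a$ is critical, including $a$.
\end{definition}

The blocks partition the participants. To see this, take a simple path to $i$ and let $a$ be the first agent on it who is critical for $i$. Any critical agent of $a$ is critical for $i$ and appears no later than $a$, so $a\in\Gamma$. Moreover, $a$ is critical for every later agent on the path, since otherwise $i$ could be reached without $a$. Hence $a$ is the only core agent critical for $i$.

\section{The Mechanism}\label{sec:mechanism}
We begin with the case of no uncertainty, where the problem is an auction. We then show how to use an auction when the outcomes are uncertain.

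\subsection{Without Execution Uncertainty}
If the tree has one stage and one leaf, of quality $q$, then a task is worth $(q-c_i)^+$ in the hands of agent $i$, where $x^+=\max\{x,0\}$. We work with arbitrary non-negative values.

A \emph{diffusion auction} receives a bid $b_i\ge0$ and invitations $r_i'$ from each participant. It returns winning probabilities $x_i\in[0,1]$ with $\sum_ix_i\le m$, and expected payments $y_i$ to the requester. Non-participants have $x_i=y_i=0$, and a zero bid never wins.\footnote{This loses no generality. Withholding units from zero bidders while keeping all payments preserves truthfulness, welfare and revenue.} Its welfare is $\sum_ib_ix_i$ and its revenue is $\sum_iy_i$. It is \emph{truthful} if, for all reports of the others, all $v,k\ge0$ and all $r'\subseteq r$,
\begin{equation}\label{eq:truthful}
v\,x_i(v,r)-y_i(v,r)\ \ge\ \max\{0,\ v\,x_i(k,r')-y_i(k,r')\}.
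\end{equation}
It has \emph{no rewards} if $y_i\ge0$ always holds.

\begin{framed}
\noindent\textbf{Block Auction}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input}: the participants' bids and invitations.

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Rank the participants with positive bids by bid, breaking ties by their numbers. Zero bidders outrank nobody. Let $Z$ be the first $m$ ranked agents, or all of them if there are fewer.
\item Give each block $B$ the quota $n_B=|Z\cap B|$.
\item For each block $B$, list the ranked agents outside $B$ from best to worst as $o_1,o_2,\dots$, padded with dummies of bid $0$ whom all ranked agents outrank. The \emph{thresholds} of $B$ are $\tau_t=o_{m-t+1}$ for $t=1,\dots,m$.
\item Scan each block $B$ in order of distance from $s$, breaking ties by number and starting with $t=1$. If $t\le n_B$ and the scanned agent outranks $\tau_t$, then she wins, she pays the bid of $\tau_t$, and $t$ increases by one. Losers pay nothing.
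\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Output}: the winners and their payments.
\end{framed}

Each block receives as many tasks as it would in the efficient allocation. These tasks are offered inside the block at increasing prices, set by the agents outside it. An agent cannot affect her price, but her invitations can enlarge the quota so that it reaches her.

\begin{example}
Let $m=2$. The requester knows agents $1$, $2$ and $3$, agent $3$ knows $4$, and agent $4$ knows $5$. The bids are $(5,1,2,6,7)$. The block $\{3,4,5\}$ has quota $2$ and prices $1$ and $5$, so agents $3$ and $4$ win. The welfare is $8$ and the revenue is $6$, against $7$ and $2$ for VCG on the core $\{1,2,3\}$. If agent $4$ did not invite agent $5$, the quota would drop to $1$ and she would lose.
\end{example}

Take the largest bid of each block, and let $\beta$ be the $(m+1)$-th largest of these numbers, with $\beta=0$ if there are at most $m$ blocks.

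\begin{theorem}\label{thm:auction}
The Block Auction is truthful and has no rewards. Its welfare is at least the sum of the $m$ largest bids in the core, and its revenue is at least $m\beta$.
\end{theorem}
\begin{proof}
For $t\le m$, the $t$-th best ranked member of $B$ lies in $Z$ exactly when at most $m-t$ outside agents outrank her. Hence
\begin{equation}\label{eq:quota}
n_B\ge t\iff\text{at least $t$ members of $B$ outrank $\tau_t$.}
\end{equation}
Block $B$ has exactly $n_B$ winners. Indeed, suppose it had fewer. The $n_B$ members who outrank $\tau_{n_B}$ also outrank all earlier thresholds, so each would have won when scanned, a contradiction. Thus there are $|Z|\le m$ winners in total. All payments are non-negative.

\medskip\noindent\textbf{Truthfulness.} Fix the other reports, and let participant $i$ lie in the block $B$ of the core agent $a$. Simple paths to $i$ do not use her invitations, so $a$ does not depend on her report. The participants outside $B$ are those reachable without $a$. Paths that avoid $a$ also avoid $i$, so these participants and the thresholds do not depend on her report. Her invitations do not affect which agents lie at each distance up to her own. Hence the sequence of agents scanned before her is also fixed.

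Let $t-1$ be the number of these agents who would win if the quota were $m$. In the actual scan, $\min\{t-1,n_B\}$ of them win. If $t>m$, then $i$ loses under every report. Otherwise she wins exactly when she outranks $\tau_t$ and $n_B\ge t$. By~\eqref{eq:quota}, this means that
\begin{enumerate}
\item[(i)] she outranks $\tau_t$, and
\item[(ii)] at least $t-1$ other members of $B$ outrank $\tau_t$.
\end{enumerate}
Condition (ii) does not depend on her bid, and further invitations preserve it. When it holds, she faces a fixed price, the bid of $\tau_t$. This gives~\eqref{eq:truthful}.

\medskip\noindent\textbf{Welfare.} Fix $z>0$ and call an agent \emph{high} if her bid is at least $z$. We show that the number of high winners is at least the minimum of $m$ and the number of high core agents. Integrating over $z$ then gives the bound. If all $|Z|$ winners are high, the claim is immediate.

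Otherwise, let $B$ be a block with a winner who is not high. Let $a$ be its core agent and let $g$ be the number of high agents outside $B$. For $t>m-g$ the threshold $\tau_t$ is high, and so is the $t$-th winner of $B$, if there is one. It follows that $g\le m-1$, and that $B$ has at least
\[
e=(n_B-m+g)^+
\]
high winners other than its first winner. None of them is a core agent, because $a$ is scanned first.

It remains to show that at most $e$ high core agents lose. By~\eqref{eq:quota}, a core agent wins whenever she outranks the first threshold of her block. This holds for every core agent in $Z$. It also holds for $a$ if she is high, since $g\le m-1$. So every high core loser lies outside $B\cup Z$. If some high agent lies outside $B\cup Z$, then $|Z|=m$ and all of $Z$ is high. In that case exactly $g-(m-n_B)=e$ high agents lie outside $B\cup Z$, as required.

\medskip\noindent\textbf{Revenue.} Suppose $\beta>0$. Then there are $m$ winners. Every block has at least $m$ outside agents who bid at least $\beta$, so every price is at least $\beta$.
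\end{proof}

\subsection{With Execution Uncertainty}
To use an auction, we summarize the path of each agent by one number. Working from the last stages back to the root, we define an \emph{index} $z_i(h)$ for every stage $h$. For a path through $h$, let $\kappa_i(h)$ be the smallest index among its stages from $h$ onwards, and let $h^+$ be the node after $h$. The index $z_i(h)$ is the smallest solution $z$ of
\begin{equation}\label{eq:index}
\E[\,G_h(z)\mid h\,]=c_i(h),\qquad
G_h(z)=\begin{cases}q(h^+)-z&\text{if $h^+$ is a leaf,}\\ (\kappa_i(h^+)-z)^+&\text{otherwise,}\end{cases}
\end{equation}
where the path continues from $h$ according to $f_i$. A smallest solution exists because the left side is continuous, tends to $+\infty$ as $z\to-\infty$, and is non-positive for large $z$. The \emph{capped value} of $i$ is $\kappa_i=\kappa_i(\mathrm{root})$. It is a function of $\omega_i$ with finitely many values. On a single-stage tree it is the constant $\E[q_i]-c_i$.

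We would like to run the auction on the bids $\kappa_i^+$. However, learning these bids requires work, and an agent who obtains a good result and then loses has wasted that work. We therefore reproduce only each agent's \emph{probability} of winning with each bid.

Fix a truthful diffusion auction $\mathcal A$ and a report profile. Let $z_i'$ and $\kappa_i'$ be computed from $(f_i',c_i')$. Let $K_i$ be the set of positive values that $\kappa_i'$ takes with positive probability under $f_i'$. The \emph{bid} $b_i=b_i(\omega_i)$ is the largest element of $K_i$ not exceeding $\kappa_i'$, or $0$ if there is none. If $\omega_i$ is drawn from $f_i'$, then $b_i=(\kappa_i')^+$ almost surely, and we call its distribution the \emph{reported law} of $b_i$.

For $k\ge0$, let $X_i(k)$ and $P_i(k)$ be the expectations of $x_i$ and $y_i$ in $\mathcal A$ when $i$ bids $k$, the other bids are drawn independently from their reported laws, and the invitations are as reported. Put $R_i=-P_i(0)$. Inequality~\eqref{eq:truthful} holds for these expectations as well, so $R_i\ge0$. Adding the inequalities for two values that imitate each other shows that $X_i$ is non-decreasing. Comparing the values $0$ and $k$ gives $0\le P_i(k)+R_i\le kX_i(k)$. Define the \emph{price} $\psi_i(k)=(P_i(k)+R_i)/X_i(k)$, with $\psi_i(k)=0$ if $X_i(k)=0$. Then
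\begin{equation}\label{eq:price}
R_i\ge0,\qquad 0\le\psi_i(k)\le k,\qquad X_i(k)\,\psi_i(k)=P_i(k)+R_i .
\end{equation}

A \emph{schedule} is a sequence of distinct pairs $(i,k)$, with $i$ a participant and $k\in K_i$, in which $(i,k)$ is preceded by $(i,k')$ for every larger $k'\in K_i$. It need not contain all pairs. The \emph{cutoff} $T_i$ is the smallest $k$ such that $(i,k)$ is in the schedule and is preceded by fewer than $m$ of the pairs $(j,b_j)$, $j\ne i$. If there is no such $k$, then $T_i=\infty$. The cutoff depends only on the schedule and the bids of the other agents.

\begin{framed}
\noindent\textbf{Scheduled Diffusion Mechanism (built on $\mathcal A$)}

\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Input}: the participants' reports.

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Compute $z_i'$, $K_i$, $X_i$, $R_i$ and $\psi_i$ for every participant $i$.
\item Choose a distribution over schedules such that, when the bids are drawn independently from their reported laws,
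\begin{equation}\label{eq:match}
\Pr(T_i\le k)=X_i(k)\qquad\text{for all $i$ and all $k\in K_i$.}
\end{equation}
Draw a schedule from this distribution.
\item Process its pairs in order, stopping once $m$ tasks are completed. At the pair $(i,k)$, let $i$ keep executing as long as she is at a stage $h$ with $z_i'(h)\ge k$.
\item Give each participant the payoff
\[
p_i=\begin{cases}R_i+q_i-\psi_i(b_i)&\text{if $i$ completed a task,}\\ R_i&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\noindent\textsc{Output}: the completed tasks and the payoffs.
\end{framed}

An agent who completes a task has revealed her whole path, so $b_i$ is known when it is needed. As in PEV, she is paid her verified quality minus a price. Here the price is her average auction payment per win, and any invitation reward is paid separately as $R_i$.

\begin{example}\label{ex:schedule}
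Let $m=1$ and use the retry tree with free hand-over. The requester knows agents $1$ and $2$, and agent $2$ knows $3$. Each agent produces quality $4$ or $0$ with equal probability, at costs $(1,\frac32,\frac12)$. The capped values are $(2,1,3)$ on success and $0$ on failure. For successful agents, the Block Auction gives the winning probabilities $(\frac12,\frac12,\frac34)$ and the prices $(\frac12,0,\frac43)$. No fixed order of attempts produces these probabilities. They are obtained by using the orders $(3,1,2)$, $(2,3,1)$ and $(1,2,3)$ with probabilities $\frac47$, $\frac27$ and $\frac17$, and stopping at the first success.

The expected welfare is $\frac{15}8$ and the requester's expected utility is $\frac58$, while $\OPT(\Gamma)=\frac54$ and $\VCG(\Gamma)=\frac14$. PEV lets only agent $3$ try and charges her $1$ if she fails. Its expected welfare is $\frac32$, of which the requester gets $1$.
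\end{example}

The analysis rests on three lemmas, proved in Appendices~\ref{app:cap}--\ref{app:mix}.

\begin{lemma}\label{lem:cap}
Under any adaptive procedure, $\E[A_iq_i-C_i]\le\E[A_i\kappa_i]$. Equality holds if, for some random $T\in\mathbb R\cup\{\infty\}$, agent $i$ works exactly until she first reaches a leaf or a stage $h$ with $z_i(h)<T$.
\end{lemma}

\begin{lemma}\label{lem:run}
When a schedule is processed, the agents who complete tasks are those of its first $m$ pairs of the form $(j,b_j)$, or of all such pairs if there are fewer. Each agent $i$ works exactly until she first reaches a leaf or a stage $h$ with $z_i'(h)<T_i$, and $A_i=1$ if and only if $T_i\le b_i$.
\end{lemma}

\begin{lemma}\label{lem:mix}
A distribution over schedules satisfying~\eqref{eq:match} always exists.
\end{lemma}

\begin{theorem}\label{thm:reduction}
For every truthful diffusion auction $\mathcal A$, the Scheduled Diffusion Mechanism is IR and IC. It is dominant-strategy IC if the tree is single-stage, and it has limited liability if the tree is inspectable. If $\mathcal A$ has no rewards, then $u_s\ge0$ for all reports and outcomes. Under truthful reports, the expected social welfare and $\E[u_s]$ equal the expected welfare and revenue of $\mathcal A$ on the bids $\kappa_i^+$.
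\end{theorem}
\begin{proof}
An agent's report does not affect whether she participates, so we only consider participants. By Lemma~\ref{lem:cap}, under any reports,
\begin{equation}\label{eq:utility}
\E[u_i]\ \le\ R_i+\E\bigl[A_i\bigl(\kappa_i-\psi_i(b_i)\bigr)\bigr],
\end{equation}
where $\kappa_i$ comes from her true type and $b_i$ from her report. If she is truthful, then $z_i'=z_i$. In that case Lemmas~\ref{lem:cap} and~\ref{lem:run} give equality in~\eqref{eq:utility}, and $b_i=\kappa_i^+$ almost surely.

\medskip\noindent\textbf{Individual Rationality.} Let $i$ be truthful. Almost surely, $A_i=1$ implies $b_i=\kappa_i>0$. By~\eqref{eq:price}, both terms on the right of~\eqref{eq:utility} are then non-negative. This uses no assumption about the other agents.

\medskip\noindent\textbf{Incentive Compatibility.} Fix accurate reports of the others, so that their bids follow their reported laws. The functions $X_i$ and $P_i$ depend on the report of $i$ only through $r_i'$, and we write them as $X(k,r_i')$ and $P(k,r_i')$.

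Consider any report of $i$. The cutoff $T_i$ is independent of $\omega_i$. Equation~\eqref{eq:match} holds for the actual distribution of $T_i$, and it also holds at $k=0$, where both sides vanish. By Lemma~\ref{lem:run},
\begin{equation}\label{eq:accept}
\E[A_i\mid\omega_i]=X(b_i,r_i').
\end{equation}
Substituting this and~\eqref{eq:price} into~\eqref{eq:utility} gives
\begin{align*}
\E[u_i]&\le\E\bigl[\kappa_iX(b_i,r_i')-P(b_i,r_i')\bigr]\\
&\le\E\bigl[\kappa_i^+X(b_i,r_i')-P(b_i,r_i')\bigr]\\
&\le\E\bigl[\kappa_i^+X(\kappa_i^+,r_i)-P(\kappa_i^+,r_i)\bigr].
\end{align*}
The last step applies~\eqref{eq:truthful} for each $\omega_i$, with $v=\kappa_i^+$ and $k=b_i$, averaged over the other bids. The final expression does not depend on her report, and all three steps are equalities when she is truthful. Hence the mechanism is IC.

On a single-stage tree, every $b_j$ is a constant determined by the report of $j$. It follows its reported law whether or not that report is accurate, so the same argument gives dominant-strategy IC.

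\medskip\noindent\textbf{Limited Liability.} Let the tree be inspectable, and suppose that $i$ completes a task with last stage $h$. By~\eqref{eq:index}, $z_i'(h)=q_i-c_i'(h)$. Thus $\psi_i(b_i)\le b_i\le\kappa_i'\le z_i'(h)\le q_i$. Every participant therefore has $p_i\ge R_i\ge0$.

\medskip\noindent\textbf{Weak Budget Balance.} For all reports and outcomes,
\begin{equation}\label{eq:requester}
u_s=\sum_i\bigl(A_i\psi_i(b_i)-R_i\bigr).
\end{equation}
If $\mathcal A$ has no rewards, then $R_i=-P_i(0)\le0$. So $R_i=0$ and $u_s\ge0$.

\medskip\noindent\textbf{Welfare and the Requester's Utility.} Let all reports be truthful. By Lemma~\ref{lem:cap} and~\eqref{eq:accept}, the expected welfare is $\sum_i\E[A_i\kappa_i]=\sum_i\E[b_iX_i(b_i)]$. By~\eqref{eq:price}, \eqref{eq:accept} and~\eqref{eq:requester}, $\E[u_s]=\sum_i\E[P_i(b_i)]$. These are the expected welfare and revenue of $\mathcal A$ on the bids $b_i=\kappa_i^+$.
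\end{proof}

With one task, one stage and IDM as $\mathcal A$, the bids are the constants $(\E_{f_i'}[q_i]-c_i')^+$. Only the winner of IDM works, she is paid $q_i-y_i$, and every other agent $j$ is paid $-y_j$. Up to ties and zero bids, this is PEV. Choosing the Block Auction instead gives our main result.

\begin{theorem}\label{thm:main}
For every network, every number $m$ of identical tasks and every execution tree, the Scheduled Diffusion Mechanism built on the Block Auction is IR, IC and WBB, with $u_s\ge0$ for all reports and outcomes. It is dominant-strategy IC if the tree is single-stage, and it has limited liability if the tree is inspectable. Under truthful reports,
\[
\E[\text{social welfare}]\ge\OPT(\Gamma)\ge\OPT(r_s),\qquad
\E[u_s]\ge m\,\E[\beta]\ge\VCG(\Gamma)\ge\VCG(r_s),
\]
where $\beta$ is computed from the bids $\kappa_i^+$. In particular, it is efficient on every 2-connected undirected network.
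\end{theorem}
\begin{proof}
For $S\subseteq N$, let $v_1(S)\ge v_2(S)\ge\cdots$ be the values $\kappa_i^+$ for $i\in S$, padded with zeros. We claim that
\begin{equation}\label{eq:opt}
\OPT(S)=\E[v_1(S)+\dots+v_m(S)],\qquad \VCG(S)=m\,\E[v_{m+1}(S)].
\end{equation}
Lemma~\ref{lem:cap} bounds $\OPT(S)$ above by the stated expression. By Lemmas~\ref{lem:cap} and~\ref{lem:run}, the bound is attained by the schedule that lists all pairs of agents in $S$ in decreasing order of $k$. Removing agent $i$ lowers the sum of the $m$ largest values by $(\kappa_i^+-v_{m+1}(S))^+$, which gives the second formula.

Each block contains one core agent, so $\beta\ge v_{m+1}(\Gamma)$. Both quantities in~\eqref{eq:opt} are monotone in $S$, and $r_s\subseteq\Gamma$. On a 2-connected network, $\Gamma=N$. All claims now follow from Theorems~\ref{thm:auction} and~\ref{thm:reduction}.
\end{proof}

With one task and one stage, $\beta$ is the requester's utility under PEV, denoted $w_{i_1}$ in~\cite{zzz}. With retries the gain can be of order $n$. Suppose that $n$ neighbours of $s$ have zero costs and each produces quality $1$ with probability $1/n$, and $0$ otherwise. For $m=1$, PEV yields expected welfare and requester utility $1/n$, whereas ours tend to $1-1/e$ and $1-2/e$. We do not claim to beat PEV on every instance. In Example~\ref{ex:schedule}, for instance, PEV leaves the requester more.

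Finally, neither condition on the tree in Theorem~\ref{thm:main} can be dropped, even when every agent is a neighbour of the requester. The proofs are in Appendices~\ref{app:ll} and~\ref{app:ds}.

\begin{proposition}\label{prop:ll}
Consider one task, the single-stage tree with qualities $0$ and $1$, and $n$ neighbours of $s$. No IR, IC and WBB mechanism with limited liability guarantees expected welfare $\alpha\cdot\OPT(N)$ for any $\alpha>1/n$.
\end{proposition}

\begin{proposition}\label{prop:ds}
Consider one task, the retry tree with qualities $0$ and $1$, and two neighbours of $s$. No mechanism is IR, dominant-strategy IC, WBB and efficient.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
We extended task allocation on networks from one attempt at one task to adaptive, multi-stage work on several identical tasks. The resulting mechanism never runs a deficit and does at least as well as VCG on the core. By Theorem~\ref{thm:reduction}, the welfare and revenue of other truthful diffusion auctions carry over as well. Several questions remain. Step~2 of the mechanism is a finite linear system, but we give no polynomial bound on the time needed to set it up and solve it. For auctions with rewards, we preserve the revenue only in expectation. Heterogeneous tasks and dependencies between different workers are not covered by our model.

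\begin{thebibliography}{99}
\bibitem{alaei} S.~Alaei, H.~Fu, N.~Haghpanah, J.~Hartline and A.~Malekian. Bayesian optimal auctions via multi- to single-agent reduction. In \emph{EC}, 2012.
\bibitem{bollini} M.~Bollini, M.~Castiglioni and A.~Marchesi. Matching tasks to agents: Mechanism design for multi-agent contracts. arXiv:2610.31002, 2026.
\bibitem{border} K.~C.~Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59(4), 1991.
\bibitem{cdw} Y.~Cai, C.~Daskalakis and S.~M.~Weinberg. A constructive approach to reduced-form auctions with applications to multi-item mechanism design. arXiv:1112.4572, 2011.
\bibitem{golf} I.~Dumitriu, P.~Tetali and P.~Winkler. On playing golf with two balls. \emph{SIAM Journal on Discrete Mathematics}, 16(4), 2003.
\bibitem{mudan} Y.~Fang, M.~Zhang, J.~Liu, B.~Khoussainov and M.~Xiao. Multi-unit auction over a social network. arXiv:2302.08924, 2023.
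\bibitem{farhadi} F.~Farhadi, M.~Chli and N.~R.~Jennings. Optimal auction design for the gradual procurement of strategic service provider agents. arXiv:2110.12846, 2021.
\bibitem{feldman} M.~Feldman, V.~Gkatzelis, S.~Rosner and I.~Talgam-Cohen. Sequential contract design for budgeted crowdsourcing. arXiv:2611.25988, 2026.
\bibitem{guo} Y.~Guo, D.~Hao, B.~Li, M.~Xiao and B.~Khoussainov. Strategyproofness and monotone allocation of auction in social networks. arXiv:2507.14472, 2025.
\bibitem{gupta} A.~Gupta, H.~Jiang, Z.~Scully and S.~Singla. The Markovian price of information. In \emph{IPCO}, 2019.
\bibitem{dnamu} T.~Kawasaki, N.~Barrot, S.~Takanashi, T.~Todo and M.~Yokoo. Strategy-proof and non-wasteful multi-unit auction via social network. In \emph{AAAI}, 2020.
\bibitem{kww} R.~Kleinberg, B.~Waggoner and E.~G.~Weyl. Descending price optimally coordinates search. arXiv:1603.07682, 2016.
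\bibitem{idm} B.~Li, D.~Hao, D.~Zhao and T.~Zhou. Mechanism design in social networks. In \emph{AAAI}, 2017.
\bibitem{comb} X.~Li, M.~Li, Y.~Cao and D.~Zhao. Combinatorial diffusion auction design. arXiv:2410.22765, 2024.
\bibitem{ldm} H.~Liu, X.~Lian and D.~Zhao. Diffusion multi-unit auctions with diminishing marginal utility buyers. arXiv:2201.08616, 2022.
\bibitem{mv} A.~M.~Manelli and D.~R.~Vincent. Bayesian and dominant-strategy implementation in the independent private-values model. \emph{Econometrica}, 78(6), 2010.
\bibitem{porter} R.~Porter, A.~Ronen, Y.~Shoham and M.~Tennenholtz. Fault tolerant mechanism design. \emph{Artificial Intelligence}, 172(15), 2008.
\bibitem{weber} R.~Weber. On the Gittins index for multiarmed bandits. \emph{Annals of Applied Probability}, 2(4), 1992.
\bibitem{weitzman} M.~L.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47(3), 1979.
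\bibitem{pdm} Xinlun Zhang, Z.~Li, Y.~Cao, Y.~Huang and H.~Wang. Probabilistic mechanism design in diffusion auctions. arXiv:2605.17221, 2026.
\bibitem{zzz} Xiuzhen Zhang, Y.~Zhang and D.~Zhao. Task allocation on networks with execution uncertainty. arXiv:2201.05744, 2022.
\bibitem{fault} D.~Zhao, S.~D.~Ramchurn and N.~R.~Jennings. Fault tolerant mechanism design for general task allocation. In \emph{AAMAS}, 2016.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
\begin{proof}
Put $\kappa_i(\ell)=q(\ell)$ at a leaf $\ell$. We have $\kappa_i(h)=z_i(h)$ if $h^+$ is a leaf, and $\kappa_i(h)=\min\{z_i(h),\kappa_i(h^+)\}$ otherwise. In both cases
\[
G_h(z_i(h))=\kappa_i(h^+)-\kappa_i(h).
\]
Given that $\omega_i$ passes through $h$, the event that $i$ executes $h$ depends only on the other paths and the procedure's randomness. It is therefore independent of how $\omega_i$ continues. By~\eqref{eq:index},
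\[
\E[C_i]=\E\Bigl[\sum_{h\text{ executed by }i}\bigl(\kappa_i(h^+)-\kappa_i(h)\bigr)\Bigr]=\E[\kappa_i(h^*)-\kappa_i],
\]
where $h^*$ is the node at which she ends. If $A_i=1$, then $\kappa_i(h^*)=q_i$. Hence
\[
\E[A_iq_i-C_i]=\E[A_i\kappa_i]-\E\bigl[(1-A_i)(\kappa_i(h^*)-\kappa_i)\bigr].
\]
If $A_i=0$, then $h^*$ is a stage and $\kappa_i(h^*)\ge\kappa_i$, which proves the inequality. Under the stated stopping rule, all stages before such an $h^*$ have index at least $T>z_i(h^*)$. So $\kappa_i(h^*)=\kappa_i$, and equality holds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}
\begin{proof}
The pairs of agent $i$ appear in decreasing order of $k$, without skipping any element of $K_i$. After $(i,k)$ is processed, she is at her leaf if $\kappa_i'\ge k$. Otherwise she is at the first stage of her path with reported index below $k$. So she completes a task exactly when the pair $(i,b_i)$ is processed. This proves the first claim.

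For $k\in K_i$ with $k\ge b_i$, agent $i$ has not completed a task before the pair $(i,k)$. This pair is therefore processed exactly when it is in the schedule and fewer than $m$ pairs $(j,b_j)$ with $j\ne i$ precede it, that is, when $k\ge T_i$. If $T_i\le b_i$, she completes a task, and every stage on her path has reported index at least $b_i\ge T_i$. If $b_i<T_i<\infty$, her last processed pair is $(i,T_i)$, and she ends at the first stage with reported index below $T_i$. If $T_i=\infty$, she stays at the root.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
All probabilities in this proof refer to the reported laws. For $k\in K_i$, let $\rho_i(k)=\Pr(b_i=k)>0$. For a schedule $L$, let $Y^L_i(k)=\Pr(T_i\le k)$. We must show that $X=(X_i(k))$ lies in the convex hull of the finitely many vectors $Y^L$. Write
\[
\langle\alpha,Y\rangle=\sum_i\sum_{k\in K_i}\rho_i(k)\,\alpha_i(k)\,Y_i(k).
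\]
By the separating hyperplane theorem, it suffices to find, for every real vector $\alpha$, a schedule $L$ with $\langle\alpha,Y^L\rangle\ge\langle\alpha,X\rangle$.

We split each $K_i$ into intervals. An \emph{upper part} of a set of values consists of all its elements from some element upwards. Among the upper parts of $K_i$, take the largest one that maximizes the $\rho_i$-weighted average of $\alpha_i$. Remove it and repeat. Let $\bar\alpha_i(k)$ be the average over the interval containing $k$, and put $\bar\alpha_i(0)=0$. The construction has two properties.
\begin{enumerate}
\item[(i)] The interval averages strictly decrease from the top interval to the bottom one. Otherwise, two consecutive intervals would have formed a larger maximizer.
\item[(ii)] The sum of $\rho_i(k)(\alpha_i(k)-\bar\alpha_i(k))$ is zero over each interval, and it is non-positive over each upper part of an interval.
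\end{enumerate}
On each interval, the non-decreasing function $X_i$ is a constant plus a non-negative combination of indicators of upper parts. So (ii) gives $\langle\alpha,X\rangle\le\langle\bar\alpha,X\rangle$. Let $W$ be the expected sum of the $m$ largest numbers $\bar\alpha_i(b_i)^+$. Since $0\le x_i\le1$ and $\sum_ix_i\le m$,
\[
\langle\bar\alpha,X\rangle=\E\Bigl[\sum_i\bar\alpha_i(b_i)\,x_i\Bigr]\le W .
\]

Now list the intervals of all agents that have a positive average, in decreasing order of average. Write the pairs of each interval consecutively, in decreasing order of $k$. By (i), this is a schedule $L$. By Lemma~\ref{lem:run}, it selects the agents with the $m$ largest positive numbers $\bar\alpha_i(b_i)$, or all of them if there are fewer. The same lemma shows that $i$ is selected with probability $Y_i^L(k)$ given $b_i=k$. Hence $\langle\bar\alpha,Y^L\rangle=W$.

Finally, $Y^L_i$ is constant on each interval. It is zero on an omitted interval, and no pair of another agent falls inside a listed one. By (ii),
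\[
\langle\alpha,Y^L\rangle=\langle\bar\alpha,Y^L\rangle=W\ge\langle\alpha,X\rangle. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ll}}\label{app:ll}
\begin{proof}
Write $(p,c)$ for the type that produces quality $1$ with probability $p$ at cost $c$. Let all agents have type $(\varepsilon,0)$ with $0<\varepsilon<1$. At most one agent works, so by WBB the expected payoffs sum to at most $\varepsilon$. Some agent $i$ thus has expected utility at most $\varepsilon/n$.

Change her type to $(1,c)$ with $0<c<1$, and let $x$ be the probability that she now works. By IR, her expected payoff is at least $xc$. Suppose that her true type is $(\varepsilon,0)$ and she reports $(1,c)$. With probability $\varepsilon$ her path ends in quality $1$, and the mechanism then runs exactly as for the true type $(1,c)$. Otherwise her payoff is non-negative. IC gives $\varepsilon xc\le\varepsilon/n$, so $x\le1/(nc)$.

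When her true type is $(1,c)$, the expected welfare is at most $(1-c)/(nc)+\varepsilon$, while $\OPT(N)\ge1-c$. Any guarantee therefore satisfies $\alpha\le1/(nc)+\varepsilon/(1-c)$. Let $\varepsilon\to0$ and then $c\to1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ds}}\label{app:ds}
\begin{proof}
Suppose that such a mechanism exists. We use types with free hand-over, written as in Appendix~\ref{app:ll}. Let agent $1$ report $(1,c)$ with $0<c<1$, and let agent $2$ report $(\frac12,d)$ with $d>0$. The best expected welfare is $1-c$ if agent $1$ works first, and $1-d-c/2$ if agent $2$ does. Efficiency therefore forces the following, almost surely.
\begin{itemize}
\item If $d>c/2$, only agent $1$ works.
\item If $d<c/2$, agent $2$ works first, and agent $1$ works exactly when agent $2$ fails.
\end{itemize}

Fix the report $d=\frac14$, and suppose first that agent $2$ in truth always fails. Then agent $1$ works under every report $c\ne\frac12$. By dominant-strategy IC, her expected payoff is the same number $a$ for all these reports. IR with $c\to1$ gives $a\ge1$.

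Suppose next that agent $2$ in truth always succeeds. By reporting a cost below $\frac12$, agent $1$ still works and receives $a$, because the outcome of agent $2$ is never observed. Under every report $c>\frac12$ she does not work, so her expected payoff is the same number $a'$ for all such reports. Dominant-strategy IC gives $a'\ge a-c$ for every $c\in(\frac12,1)$. Hence $a'\ge\frac12$.

Now let both reports be truthful, with $c=\frac34$ and $d=\frac14$. Agent $1$ receives $(a+a')/2\ge\frac34$ in expectation. Agent $2$ works under every reported cost in $(0,\frac38)$, so her expected payoff is constant on this interval, and it is at least $\frac38$ by IR. The expected payoffs sum to at least $\frac98$, while the quality is at most $1$. This contradicts WBB.
\end{proof}

\end{document}
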